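\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\bo}{\mathbf o}
\newcommand{\bx}{\mathbf x}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\Su}{\mathop{{\sum}^{\neq}}}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Recognizing geostatistical marking from Palm mark distributions:
characterization, Bell inequalities and omnibus tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A point process is geostatistically marked if its marks are read off, possibly with independent errors, from a random field that is independent of the points. We determine when a stationary marked point process has such a representation and when this can be tested from one realization. If the points have positive product densities and an exponential moment, the representation exists if and only if the $m$-point Palm mark distributions are consistent in Kolmogorov's sense. For Poisson locations this yields a multinomial test which keeps its level in every window, whatever the field, and is consistent against every ergodic alternative. The criterion fails for every weakly correlated point process with a hard core or another forbidden configuration. A family of Bell inequalities, however, is necessary and sufficient whenever product densities exist. Under $\beta$-mixing we obtain omnibus tests if either the law of the points or the order of a modulus of continuity of the field is known. If neither is known, no omnibus test exists, even for binary marks and a fixed finite range of dependence.

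\medskip\noindent
{\it MSC 2020}: {\sc Primary 60G55, 62G10; Secondary 60G09, 60G60, 62M30}
\end{abstract}

\section{Introduction}

Measurements taken at scattered locations can be analysed in two ways. Geostatistics regards them as values of a random field which has nothing to do with the choice of the locations. The theory of marked point processes (MPPs) allows marks and locations to interact. The first view, known as geostatistical marking or the random-field model \cite{Mase}, justifies variogram analysis and kriging, and these methods can be seriously biased when it is wrong \cite{DMS}. One would therefore like to decide from the data whether it is tenable. The difficulty is that the hypothesis asserts the existence of a field which is observed only at the points.

Several necessary conditions are known. The mark variogram must be a valid geostatistical variogram \cite{Sch,WS}, and the mean and variance of a mark must not change when a second point is present at a given distance \cite{SRD}. Tests based on characteristics of low order are given in \cite{Guan,GA,SRD}; see \cite{DMMG} for a later account. We are not aware of a sufficient condition, or of a test that is consistent against all alternatives.

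Our starting point is the work of Heinrich, L\"uck and Schmidt \cite{HLS,HLS14}. They test hypotheses on the typical mark under a $\beta$-mixing condition which covers both geostatistical marking and models with interaction, and they describe the dependence between marks by the $m$-point Palm mark distributions. In \cite[Section 5.2]{HLS} they note that, under geostatistical marking, these are the finite-dimensional distributions of the field. The aim of the present paper is to settle the converse and to work out its statistical consequences.

Apart from a moment condition and continuity, consistency of the Palm mark distributions turns out to be sufficient exactly when the point process has no forbidden configurations. If it has some, a marking can be consistent, and even completely unaffected by the other points, without coming from any field. The obstruction is the one in Bell's theorem \cite{Bell}: the locations act as measurement settings, the marks as outcomes and the field as a hidden variable. We show that the corresponding inequalities give a complete criterion. Both characterizations lead to omnibus tests, and two further theorems show what remains testable when nothing is known about the points or the field.

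Some ideas are borrowed from other areas. McCullagh \cite{McC} discusses Kolmogorov consistency, as absence of interference, for responses sampled by a point process. That locally consistent marginals need not have a joint law goes back to Vorob'ev \cite{Vor}, and one of our constructions uses the box of Popescu and Rohrlich \cite{PR}. Our use of de Finetti's theorem is a spatial counterpart of the fact that arbitrarily shareable no-signalling correlations are local \cite{MAG}. Splitting a pattern by thinning is used for cross-validation in \cite{CMB}. The contrast between known and unknown point processes parallels the one between \cite{CFJL} and \cite{SP} for conditional independence. As in \cite{SP}, our negative results hide information in the fine digits of continuous coordinates; here this must be done with a stationary field independent of the points.

Section~\ref{sec:mpp} fixes the notation. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:ex} treats three examples, among them the moving average model of \cite{HLS}.

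\section{Stationary marked point processes}\label{sec:mpp}

Let $X_M=\sum_n\delta_{(X_n,M_n)}$ be a stationary MPP on $\R^d$ with marks in a compact metric space $(\M,\mathsf d)$. Polish mark spaces are included, since they are Borel subsets of compact metric spaces. We assume throughout that the unmarked process $X=\sum_n\delta_{X_n}$ is simple, has intensity $\lambda>0$, and has finite moments of all orders on bounded sets. For background see \cite{DV}.

We write $|B|$ for Lebesgue measure, $|x|$ for the maximum norm, $\|x\|$ for the Euclidean norm and $K_r=[-r,r]^d$. The pattern $\varphi$ seen from $x$ is $T_x\varphi$. A function of a pattern is {\it $r$-local} if it depends only on the atoms located in $K_r$, and {\it local} if this holds for some $r$.

\subsection{$m$-point Palm mark distributions}

Let $\alpha_X^{(m)}$ be the $m$th factorial moment measure of $X$. For a tuple $\mathbf n$ of $m$ distinct indices let $X_{\mathbf n}$ and $M_{\mathbf n}$ be the corresponding tuples of locations and marks. The {\it $m$-point Palm mark distribution} is the probability kernel $P_M^{\bx}$, $\bx=(x_1,\dots,x_m)$, determined $\alpha_X^{(m)}$-a.e.\ by
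\begin{equation}\label{palm}
\E\Su_{\mathbf n}h(X_{\mathbf n},M_{\mathbf n})
=\iint h(\bx,\mathbf u)\,P_M^{\bx}(\dd\mathbf u)\,\alpha_X^{(m)}(\dd\bx),\qquad h\ge0 .
\end{equation}
Let $S_m$ be the support of $\alpha_X^{(m)}$ in the space $(\R^d)^m_{\ne}$ of tuples with distinct entries. An element of $(\R^d)^m_{\ne}\setminus S_m$ is a {\it forbidden configuration}. We say that $X$ {\it has product densities} if every $\alpha_X^{(m)}$ is absolutely continuous. The Palm mark distributions are {\it continuous} if, for each $m$, they have a version which is weakly continuous on $S_m$. As in \cite{HLS}, $\gamma^{(2)}_{X,red}=\alpha^{(2)}_{X,red}-\lambda|\cdot|$ is the reduced covariance measure.

\begin{Def}
The Palm mark distributions are {\it consistent} if, for all $m\ge1$,
\begin{equation}\label{cons}
P_M^{\bx,y}(\,\cdot\times\M)=P_M^{\bx}\qquad\text{for $\alpha_X^{(m+1)}$-a.e. }(\bx,y).
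\end{equation}
The marking is {\it free of interference} if, for all $m\ge 1$, $h\ge0$ and Borel sets $C\subseteq\M^m$,
\begin{equation}\label{free}
\E\Su_{\mathbf n}h(X_{\mathbf n},X)\,\ind_C(M_{\mathbf n})
=\E\Su_{\mathbf n}h(X_{\mathbf n},X)\,P_M^{X_{\mathbf n}}(C).
\end{equation}
\end{Def}

Relation (\ref{free}) says that, given the whole of $X$, the law of finitely many marks depends only on their own locations. It implies (\ref{cons}), as is seen by taking $h(\bx,X)=\sum_{X_n\notin\bx}h_0(\bx,X_n)$. Under (\ref{free}), the law of $X$ and the Palm mark distributions determine the law of $X_M$.

\subsection{Geostatistical marking}

Let $\mathcal P(\M)$ be the compact space of probability measures on $\M$, with the Wasserstein distance $\mathsf w$ induced by $\mathsf d$. A {\it mark kernel} is a measurable map $x\mapsto\pi_x$ from $\R^d$ to $\mathcal P(\M)$. We write $X^\pi$ for the MPP whose marks, given $X$, are independent with laws $\pi_{X_n}$. A {\it kernel field} is a jointly measurable stationary random field $\Pi=\{\Pi_x\}$ with values in $\mathcal P(\M)$.

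\begin{Def}
$X_M$ is {\it geostatistically marked} if it has the law of $X^\Pi$ for a kernel field $\Pi$ independent of $X$. It is {\it strictly} geostatistically marked if one can take $\Pi_x=\delta_{M(x)}$ for an $\M$-valued field $M$.
\end{Def}

The strict notion is that of \cite{HLS}. The wider one admits a nugget effect, such as marks $Z(X_n)+\varepsilon_n$ with iid errors, and thus includes independent marking.

\begin{Lemma}\label{lem:nec}
A geostatistical marking is free of interference, and its Palm mark distributions have the versions
\begin{equation}\label{fidi}
Q^{\bx}=\E\bigl(\Pi_{x_1}\otimes\dots\otimes\Pi_{x_m}\bigr).
\end{equation}
The right-hand side is weakly continuous on all of $(\R^d)^m$.
\end{Lemma}

\begin{proof}
The first two claims follow by conditioning on $X$. Any jointly measurable, stationary, square integrable field $Z$ satisfies
\begin{equation}\label{msc}
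\E|Z(x)-Z(\bo)|^2=\E\int_{[0,1]^d}|Z(x+y)-Z(y)|^2\,\dd y\longrightarrow0\qquad(x\to\bo),
\end{equation}
by continuity of translations in $L^2$ and dominated convergence. Apply this to $Z(x)=\int g\,\dd\Pi_x$ for continuous $g$.
\end{proof}

Let $\mathcal Y$ be the set of measures on $\R^d\times\M$ whose first marginal is Lebesgue measure. It is compact and metrizable in the vague topology, and the shifts act on it continuously. Its elements have the form $\pi_x(\dd u)\,\dd x$, and the law of $X^\pi$ depends on $\pi$ only through this measure.

\begin{Lemma}\label{lem:version}
If a random element $\Gamma$ of $\mathcal Y$ has a shift-invariant law, then $\Gamma=\Pi_x(\dd u)\,\dd x$ for a kernel field $\Pi$.
\end{Lemma}

\begin{proof}
Let $G(\Gamma)$ be the weak limit of $\Gamma(K_{1/j}\times\cdot)/|K_{1/j}|$ as $j\to\infty$ if it exists, and a fixed element of $\mathcal P(\M)$ otherwise. Then $\Pi_x=G(T_x\Gamma)$ is jointly measurable and stationary. Lebesgue's differentiation theorem, applied to a countable dense set of continuous functions on $\M$, gives the representation.
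\end{proof}

\subsection{$\beta$-mixing and empirical means}

Let $\mathcal A(B)$ be the $\sigma$-algebra generated by the atoms located in $B$, and let $\beta(\cdot,\cdot)$ be the coefficient of absolute regularity. The following condition will be imposed on $X$ or on $X_M$. It is weaker than Condition $\beta(\delta)$ of \cite{HLS}.

\medskip\noindent
{\bf Condition $(\beta)$:} There is a non-increasing function $\beta^*$ such that $\beta(\mathcal A(K_r),\mathcal A(K_{2r}^c))\le\beta^*(r)$ for $r\ge1$ and
\[
v=8^d\Bigl(1+4d\int_1^\infty r^{d-1}\beta^*(r)\,\dd r\Bigr)<\infty .
\]

A process has {\it range of dependence} at most $R$ if its restrictions to any two sets at distance greater than $R$ are independent. This implies Condition $(\beta)$.

The observation windows $W_k$ form a {\it convex averaging sequence}: they are increasing, convex and compact, and their inradii tend to infinity. Put $W_k^r=\{x:K_r+x\subseteq W_k\}$, so that $|W_k^r|/|W_k|\to1$. For bounded $r$-local $f$ and $|W_k^r|>0$ define
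\[
\widehat\E_kf=\frac1{|W_k^r|}\int_{W_k^r}f(T_xX_M)\,\dd x .
\]
If $X_M$ is ergodic, then $\widehat\E_kf\to\E f(X_M)$ in probability.

\begin{Lemma}\label{lem:var}
Let $f$ be $r$-local with $r\ge1$ and $|f|\le1$. If $X_M$ satisfies Condition $(\beta)$, then ${\rm Var}\,\widehat\E_kf\le v\,r^d/|W_k^r|$. The same bound holds for $X^\pi$ in place of $X_M$, for every mark kernel $\pi$, if $X$ satisfies Condition $(\beta)$.
\end{Lemma}

\begin{proof}
The covariance of the integrands at $x$ and $y$ is at most $1$ in absolute value, and at most $4\beta^*(|x-y|/4)$ if $|x-y|>4r$. Integration gives the bound. For $X^\pi$ and $|x-y|>4r$, this covariance equals that of the conditional expectations given $X$, which depend only on the points in $K_r+x$ and $K_r+y$.
\end{proof}

\section{Results}\label{sec:res}

\subsection{Characterization by Palm mark distributions}

\noindent{\bf Condition $(e)$:} $\E\exp\{tX(K_1)\}<\infty$ for some $t>0$.

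\begin{Th}\label{th:char}
Let $X$ satisfy Condition $(e)$, and assume one of the following:
\begin{itemize}
\item[{\rm(i)}] $X$ has product densities, all of which are a.e.\ positive;
\item[{\rm(ii)}] $X$ has no forbidden configurations and the Palm mark distributions are continuous.
\end{itemize}
Then $X_M$ is geostatistically marked if and only if its Palm mark distributions are consistent. In this case the finite-dimensional distributions of $\Pi$ are uniquely determined, and the marking is strict if and only if
\begin{equation}\label{nugget}
\lim_{r\to0}\frac1{|K_r|}\int_{K_r}\int_{\M^2}\mathsf d(u_1,u_2)\,P_M^{\bo,x}(\dd\mathbf u)\,\dd x=0 .
\end{equation}
Without Condition $(e)$ all this remains true if consistency is replaced by freedom from interference.
\end{Th}

Assumption (i) and Condition $(e)$ hold, for example, for Poisson, Thomas, Mat\'ern cluster and Strauss processes without hard core. The last assertion covers log-Gaussian Cox processes.

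\medskip\noindent
{\bf Remark:} Some moment condition is needed for the first assertion. Let $G$ be standard normal, let $X$ be Poisson with intensity $e^G$ given $G$, and give every point the mark $G$ modulo $1$. Weighting by $e^{mG}$ shifts $G$ by the integer $m$, so the Palm mark distributions are consistent. But the mark is a non-constant function of $X$, so (\ref{free}) fails.

\medskip
The next theorem shows that forbidden configurations can never be allowed for weakly correlated points. Its assumption on $\gamma^{(2)}_{X,red}$ follows from Condition $\beta(\delta)$ by \cite[Lemma 3.1]{HLS}.

\begin{Th}\label{th:hard}
Let $X$ satisfy $|\gamma^{(2)}_{X,red}|(\R^d)<\infty$ and have a forbidden configuration. Then $X$ admits a stationary marking with finitely many marks which is free of interference and has continuous Palm mark distributions, but is not geostatistical. If $X$ has a finite range of dependence, so has the marked process.
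\end{Th}

\subsection{Bell inequalities}

For a bounded local function $f$ put
\[
b_X(f)=\sup_\pi\E f(X^\pi),
\]
where $\pi$ runs over all non-random mark kernels. This is the best mean score that can be reached by fixing the marking rule before the points are drawn. It depends only on the law of $X$.

\begin{Th}\label{th:bell}
There are $r_i$-local functions $f_i$, $i\ge1$, with $r_i\ge1$ and $|f_i|\le1$, depending only on $d$ and $\M$, such that the following statements are equivalent whenever $X$ has product densities:
\begin{itemize}
\item[{\rm(i)}] $X_M$ is geostatistically marked;
\item[{\rm(ii)}] $\E f(X_M)\le b_X(f)$ for every bounded local $f$;
\item[{\rm(iii)}] $\E f_i(X_M)\le b_X(f_i)$ for every $i\ge1$.
\end{itemize}
\end{Th}

\subsection{Tests when the law of the points is known}

Suppose first that $X$ is a Poisson process, of unknown intensity. Use independent fair coins to split $X_M$ into a marked pattern $X_M'$ and a remainder $X''$, whose marks are discarded. Under geostatistical marking, $X''$ is a Poisson process independent of $X_M'$. Hence, for {\it any} partition of $W_k$ constructed from $X_M'$, the cell counts of $X''$ are conditionally multinomial, with probabilities proportional to the cell volumes. In particular, Pearson's $\chi^2$-test applies, with no covariance estimate and no bandwidth. Theorem~\ref{th:char} implies that tests of this kind detect every ergodic alternative.

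To combine them, fix a countable algebra $\{E_1,E_2,\dots\}$ of local events which generates the $\sigma$-algebra of marked patterns. Put $N_k=X''(W_k)$ and
\[
A_{k,j}=\{y\in W_k:\ T_y(X_M'|_{W_k})\in E_j\}.
\]
Given $\alpha\in(0,1)$, reject if
\begin{equation}\label{test1}
\Bigl|X''(A_{k,j})-N_k\frac{|A_{k,j}|}{|W_k|}\Bigr|>\Bigl(\frac{N_k}2\log\frac{2j(j+1)}\alpha\Bigr)^{1/2}\quad\text{for some }j .
\end{equation}
For a general process $X$ of known law, reject if
\begin{equation}\label{test2}
\widehat\E_kf_i>b_X(f_i)+\Bigl(\frac{i(i+1)\,v\,r_i^d}{\alpha\,|W_k^{r_i}|}\Bigr)^{1/2}\quad\text{for some $i$ with }|W_k^{r_i}|>0 .
\end{equation}

\begin{Th}\label{th:known}
Use the test {\rm(\ref{test1})} if $X$ is a Poisson process, or the test {\rm(\ref{test2})} if $X$ has product densities and satisfies Condition $(\beta)$. In both cases the rejection probability is at most $\alpha$ for every $k$ and every geostatistical marking of $X$. It tends to $1$ for every ergodic marking of $X$ which is not geostatistical.
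\end{Th}

No mixing or smoothness of the field is required, and (\ref{test2}) covers hard-core processes.

\subsection{Tests when the law of the points is unknown}

A test in a window $W$ is a measurable function $\psi$ of the marked pattern in $W$ with values in $[0,1]$, interpreted as the probability of rejection.

\begin{Th}\label{th:unknown}
{\rm(a)} Let $\omega$ be a non-decreasing function with $\omega(0+)=0$. There are tests $\psi_k$ in $W_k$ with the following properties for every $X_M$ satisfying Condition $(\beta)$. If $X_M$ is geostatistically marked and
\begin{equation}\label{modulus}
\E\,\mathsf w(\Pi_x,\Pi_{\bo})=O(\omega(|x|))\qquad(x\to\bo),
\end{equation}
then $\E\psi_k\to0$. If $X$ has product densities and $X_M$ is not geostatistically marked, then $\E\psi_k\to1$.

\smallskip\noindent
{\rm(b)} Let $\mathcal K$ be the class of stationary MPPs with marks $\pm1$ and range of dependence at most $6$ whose points satisfy Condition $(e)$ and have positive bounded product densities. Let $\psi_k$ be any tests in $W_k$. If $\limsup_k\E\psi_k\ge p$ for every member of $\mathcal K$ which is not geostatistically marked, then the same inequality holds for some strictly geostatistically marked member of $\mathcal K$.
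\end{Th}

Condition (\ref{modulus}) is mild. For real marks $Z(X_n)+\varepsilon_n$ and the metric $|\arctan u_1-\arctan u_2|$, the single choice $\omega(t)=1/\log(1/t)$ near $0$ covers all fields $Z$ whose variogram is $O(\|x\|^s)$ for some $s>0$. By (b), the condition cannot be dropped: no test has asymptotic level $\alpha<1$ at every null process and is consistent against every alternative.

The last theorem identifies what can be detected with no assumption at all on the null process. Let $\M$ be finite. Let $\mathcal E_n$ be the set of laws of $(Z(e_1),\dots,Z(e_n))$, where $Z$ is a stationary $\M$-valued field on $\Z^n$ and $e_1,\dots,e_n$ are the unit vectors. This set is compact and convex. For a bounded window $W$, let $\kappa_W$ be the conditional law of the marks in $W$, in lexicographic order of their locations, given $X|_W$.

\begin{Th}\label{th:free}
Let $\M$ be finite, let $X$ have product densities and let $\alpha\in(0,1)$. The following statements are equivalent:
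\begin{itemize}
\item[{\rm(i)}] some test in a bounded window rejects with probability at most $\alpha$ under every geostatistically marked process, and with probability greater than $\alpha$ under $X_M$;
\item[{\rm(ii)}] $\bbP\bigl(X(W)\ge1,\ \kappa_W\notin\mathcal E_{X(W)}\bigr)>0$ for some bounded window $W$.
\end{itemize}
\end{Th}

\noindent
{\bf Remark:} The laws in $\mathcal E_n$ have equal marginals. Hence (ii) holds if the pattern makes the law of one mark differ from that of another, which is the kind of effect examined in \cite{SRD}. On the other hand, let $\M=\Z/q\Z$ and let the law of $X_M$ be unchanged when $1$ is added to all marks. Then (ii) fails: take $Z(\mathbf k)=\Theta+\sum_ik_iu_i$ with $\mathbf u\sim\kappa_W$ and an independent uniform $\Theta$. Against such a process no universally valid test has power above its level, however strong the interaction.

We do not discuss the numerical evaluation of the suprema used in (\ref{test2}) and in Theorem~\ref{th:unknown}(a). The multinomial tests need no such optimization.

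\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:char}}

Necessity is contained in Lemma~\ref{lem:nec}. Assume now that (\ref{cons}) holds.

\medskip\noindent
{\bf Step 1. An exchangeable sequence.} By (\ref{palm}), the kernels $P_M^{\bx}$ are equivariant under permutations and invariant under each diagonal shift, $\alpha_X^{(m)}$-a.e. In case (i), these two properties and (\ref{cons}) hold Lebesgue-a.e. In case (ii), they hold everywhere on $(\R^d)^m_{\ne}$ for the continuous versions, because sets of full $\alpha_X^{(m)}$-measure are dense.

Let $\mu$ be the standard normal law on $\R^d$, with density $\phi$. The probability measures $P_M^{\bx}(\dd\mathbf u)\,\mu^{\otimes m}(\dd\bx)$ on $(\R^d\times\M)^m$ are then symmetric and projective. Thus they are the marginals of an infinite exchangeable sequence. By de Finetti's theorem \cite{HS}, they equal $\E\,\Xi^{\otimes m}$ for a random probability measure $\Xi$ on $\R^d\times\M$. The variable $\Xi(B\times\M)$ has mean $\mu(B)$ and second moment $\mu(B)^2$, so the first marginal of $\Xi$ is a.s.\ $\mu$.

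\medskip\noindent
{\bf Step 2. Construction of the field.} The measure $\Gamma(\dd x,\dd u)=\phi(x)^{-1}\Xi(\dd x,\dd u)$ is a random element of $\mathcal Y$, and
\[
\E\,\Gamma^{\otimes m}(\dd\bx,\dd\mathbf u)=P_M^{\bx}(\dd\mathbf u)\,\dd\bx .
\]
These moment measures are shift-invariant. They determine the law of $\Gamma$, since $\int g\,\dd\Gamma$ is a bounded random variable for each continuous $g$ with compact support. So the law of $\Gamma$ is shift-invariant. Lemma~\ref{lem:version} gives a kernel field $\Pi$ for which $Q^{\bx}$ from (\ref{fidi}) equals $P_M^{\bx}$ Lebesgue-a.e. The equality holds $\alpha_X^{(m)}$-a.e.\ as well, by absolute continuity in case (i) and by continuity in case (ii).

Take $\Pi$ independent of $X$. Then $X^\Pi$ and $X_M$ have the same factorial moment measures. By Condition $(e)$ and H\"older's inequality, every vector of counts in bounded sets has a finite moment generating function near the origin. Its law is therefore determined by its moments, and $X^\Pi$ and $X_M$ have the same law. If (\ref{free}) is assumed instead of Condition $(e)$, the same conclusion holds because both markings are free of interference and have the same Palm mark distributions.

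\medskip\noindent
{\bf Step 3. Uniqueness and the nugget effect.} For any representing field, $Q^{\bx}$ is determined by $X_M$ on a dense set. By Lemma~\ref{lem:nec} it is determined for all $\bx$, including tuples with repeated entries. This fixes all mixed moments of the bounded variables $\int g\,\dd\Pi_x$, and hence their joint laws.

By the same continuity, the limit in (\ref{nugget}) equals $\E\int\mathsf d\ \dd(\Pi_{\bo}\otimes\Pi_{\bo})$. It vanishes if and only if $\Pi_{\bo}$ is a.s.\ a point mass. In that case let $M(x)$ be the atom of $\Pi_x$ if $\Pi_x$ is a point mass, and a fixed mark otherwise. As $X$ and $\Pi$ are independent, a.s.\ no point of $X$ falls in the exceptional set. \halmos

\subsection{Proof of Theorem~\ref{th:hard}}

Let $m\ge2$ be the least order of a forbidden configuration $(b_1,\dots,b_m)$. Choose $\varepsilon>0$ such that the cubes $B_i=b_i+K_\varepsilon$ are disjoint and $B_1\times\dots\times B_m$ does not meet $S_m$. The set $S_m$ is invariant under diagonal shifts, and every $m$-subtuple of an element of $S_n$ belongs to $S_m$. Hence no element of any $S_n$ meets all of $z+B_1,\dots,z+B_m$, for any $z\in\R^d$.

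\medskip\noindent
{\bf Step 1. A finite system without a joint law.} We define sites $b_1,\dots,b_\ell$, a family of {\it admissible} index sets $I$, and for each of them a law $R_I$ of colourings of $I$.

If $m\ge3$, put $\ell=m$ and call all proper subsets of $\{1,\dots,m\}$ admissible. Let $R_I$ be uniform on the injective maps from $I$ to $\{1,\dots,m-1\}$.

If $m=2$, let $F$ be the complement of the support of $\alpha^{(2)}_{X,red}$. Then $\lambda|F|\le|\gamma^{(2)}_{X,red}|(\R^d)<\infty$. So there are arbitrarily distant $t$ such that $t$ and $t\pm(b_2-b_1)$ lie outside $F$. Put $\ell=4$, $b_3=b_1+t$ and $b_4=b_2+t$, with $t$ so distant that the four cubes $B_i=b_i+K_\varepsilon$ are disjoint. Call $I$ admissible if it contains neither $\{1,2\}$ nor $\{3,4\}$. Under $R_I$ each colour is uniform on $\{1,2\}$. The two colours are equal for $I=\{1,3\},\{1,4\},\{2,3\}$ and different for $I=\{2,4\}$.

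In both cases the following statements hold.
\begin{itemize}
\item[(1)] If $J\subseteq I$, then $R_J$ is the marginal of $R_I$.
\item[(2)] The admissible pairs $\{i,j\}$ form a connected graph, and each satisfies $(b_i,b_j)\in S_2$.
\item[(3)] No colouring of all sites restricts to an atom of $R_{\{i,j\}}$ for every admissible pair.
\end{itemize}
For $m\ge3$, (2) follows from the minimality of $m$, and (3) is the pigeonhole principle.

\medskip\noindent
{\bf Step 2. The marking.} Let $\Phi$ be a Mat\'ern hard-core process of type I, independent of $X$, with hard-core distance so large that the sets $z+\bigcup_iB_i$, $z\in\Phi$, are disjoint. The sets $I_z=\{i:X(z+B_i)>0\}$ are a.s.\ admissible. Draw colourings $c_z\sim R_{I_z}$, independently for different $z\in\Phi$. A point in $z+B_i$ receives the mark $(i,c_z(i))$, whose first entry we call its label. All other points receive the mark $0$. This marking is stationary and preserves finite range of dependence.

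For $\bx\in S_n$, let $R^{\bx}$ be the law of the marks obtained by applying the same rule to the finite pattern $\bx$. By (1), $R^{\bx}$ is the conditional law, given $X$, of the marks at any tuple $\bx$ of points of $X$. So (\ref{free}) holds with $P_M^{\bx}=R^{\bx}$. A fixed point a.s.\ lies on the boundary of none of the cubes $z+B_i$. Hence $R^{\bx}$ is continuous on $S_n$.

\medskip\noindent
{\bf Step 3. There is no field.} Suppose that $X_M$ has the law of $X^\Pi$, and let $(V_1,\dots,V_\ell)$ have the law $Q^{b_1,\dots,b_\ell}$. By Lemma~\ref{lem:nec}, continuity and (2), the pair $(V_i,V_j)$ has the law $R^{b_i,b_j}$ whenever $\{i,j\}$ is admissible.

In our construction, $b_i$ has label $i$ exactly when $\Phi$ has a point in $K_\varepsilon$, and there is at most one such point. This event does not depend on $i$ and has positive probability. Thus, for an admissible pair, $V_i$ has label $i$ if and only if $V_j$ has label $j$, a.s., and then their colours form an atom of $R_{\{i,j\}}$. On the event that $V_1$ has label $1$, connectedness now produces a colouring which is excluded by (3). \halmos

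\subsection{Proof of Theorem~\ref{th:bell}}

{\bf Step 1. The functions $f_i$.} Fix a countable set $\mathcal L$ of non-negative Lipschitz functions on $\M$ which is dense among the non-negative continuous functions. Call a function {\it basic} if it has the form
\begin{equation}\label{basic}
f(\varphi)=\ind\bigl\{\varphi([-r,r)^d\times\M)\le n\bigr\}\exp\Bigl(-\int g\,\dd\varphi\Bigr),\qquad r,n\in\mathbb N,
\end{equation}
where $g(x,u)=\sum_B\ind_B(x)g_B(u)$, the sum runs over the half-open dyadic cubes of some fixed side length in $[-r,r)^d$, and $g_B\in\mathcal L$. The expectations of the basic functions determine the Laplace functional, and hence the law, of an MPP.

Let $f_1,f_2,\dots$ enumerate the rational linear combinations of basic functions. We multiply each by a positive constant so that $|f_i|\le1$ and so that changing one mark from $u_1$ to $u_2$ changes $f_i$ by at most
\begin{equation}\label{lip}
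\mathsf d(u_1,u_2)/|K_{r_i}|,
\end{equation}
where $f_i$ is $r_i$-local. Conditioning on $\Pi$ shows that (i) implies (ii), and (ii) clearly implies (iii).

\medskip\noindent
{\bf Step 2. Continuity in the kernel.} The Janossy measures of $X$ on $[-r,r)^d$ are dominated by the factorial moment measures, so they have integrable densities $j_m$. For $f$ as in (\ref{basic}),
\[
\E f(X^\pi)=\sum_{m=0}^n\frac1{m!}\int j_m(\bx)\prod_{s=1}^mh_\pi(x_s)\,\dd\bx,
\qquad h_\pi(x)=\int e^{-g(x,u)}\,\pi_x(\dd u).
\]
Convergence in $\mathcal Y$ implies weak$^*$ convergence of $h_\pi$ in $L^\infty([-r,r)^d)$. The tensor powers of $h_\pi$ then converge weak$^*$ too, since they are bounded and product functions span a dense subspace of $L^1$. Therefore $\pi\mapsto\E f(X^\pi)$ is continuous on $\mathcal Y$.

\medskip\noindent
{\bf Step 3. Separation and stationarity.} Assume (iii). Consider the vectors
\[
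\Bigl(\int_{\mathcal Y}\E f(X^\pi)\,\mathsf Q(\dd\pi)\Bigr)_{f\ \rm basic},
\]
where $\mathsf Q$ runs over the probability measures on $\mathcal Y$. By Step 2 they form a compact convex set in the product topology. If $(\E f(X_M))_f$ were outside this set, a finite linear combination of coordinates would separate it strictly from the set. The coefficients could be taken rational, contrary to (iii). So the law of $X_M$ is the $\mathsf Q$-mixture of the laws of $X^\pi$, for some $\mathsf Q$.

The set of all such $\mathsf Q$ is compact and convex. It is invariant under shifts, because $X$ and $X_M$ are stationary. By the Markov--Kakutani fixed point theorem it contains a shift-invariant element. Lemma~\ref{lem:version} now gives (i). \halmos

\subsection{Proof of Theorem~\ref{th:known}}

{\bf The test (\ref{test1}).} Under geostatistical marking, the two unmarked halves of $X$ and the field are independent. Given $X_M'$ and $N_k$, the count $X''(A_{k,j})$ is therefore binomial with parameters $N_k$ and $|A_{k,j}|/|W_k|$. By Hoeffding's inequality, the $j$th event in (\ref{test1}) has probability at most $\alpha/(j(j+1))$. These bounds sum to $\alpha$.

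Now let $X_M$ be ergodic. It remains so after the independent coins are attached. Let $P'$ be the law of $X_M'$, and let $P''$ be the law of $X_M'$ seen from the typical point of $X''$. If $E_j$ is $r$-local, the restriction to $W_k$ in the definition of $A_{k,j}$ matters only on $W_k\setminus W_k^r$, which has volume $o(|W_k|)$. The ergodic theorem gives
\[
\frac{X''(A_{k,j})}{N_k}\longrightarrow P''(E_j),\qquad\frac{|A_{k,j}|}{|W_k|}\longrightarrow P'(E_j)
\]
in probability, while $N_k\to\infty$. So the rejection probability tends to $1$ unless $P''=P'$.

Suppose that $P''=P'$. The refined Campbell theorem and stationarity yield
\[
\E\sum_{y\in X''}h(y,X_M')=\frac\lambda2\int\E\,h(y,X_M')\,\dd y,\qquad h\ge0 .
\]
Let $h(y,X_M')$ be $\ind_B(y)$ times the number of $m$-tuples of distinct atoms of $X_M'$ with locations in $A\subseteq(\R^d)^m$ and marks in $C\subseteq\M^m$. Since $\alpha_X^{(m)}$ is $\lambda^m$ times Lebesgue measure, cancelling $(\lambda/2)^{m+1}$ gives
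\[
\int_A\int_BP_M^{\bx,y}(C\times\M)\,\dd y\,\dd\bx=|B|\int_AP_M^{\bx}(C)\,\dd\bx .
\]
This is (\ref{cons}). By Theorem~\ref{th:char}, $X_M$ is geostatistically marked.

\medskip\noindent
{\bf The test (\ref{test2}).} Condition on $\Pi=\pi$. Since $X$ is stationary and shifts of mark kernels are mark kernels, the conditional mean of $\widehat\E_kf_i$ is at most $b_X(f_i)$. By Lemma~\ref{lem:var} and Chebyshev's inequality, the $i$th event in (\ref{test2}) has probability at most $\alpha/(i(i+1))$. For an ergodic marking which is not geostatistical, Theorem~\ref{th:bell} gives an $i$ such that $\widehat\E_kf_i\to\E f_i(X_M)>b_X(f_i)$. \halmos

\subsection{Proof of Theorem~\ref{th:unknown}(a)}

Let $\mathcal Y_l$ be the set of mark kernels which are constant on the dyadic cubes of side $2^{-l}$. Put $F_{i,\pi}(X)=\E(f_i(X^\pi)\mid X)$, which is $r_i$-local, and
\[
D(i,l)=\E f_i(X_M)-\sup_{\pi\in\mathcal Y_l}\E F_{i,\pi},\qquad
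\widehat D_k(i,l)=\widehat\E_kf_i-\sup_{\pi\in\mathcal Y_l}\widehat\E_kF_{i,\pi}.
\]
For a basic function $f$ and $\pi\in\mathcal Y_l$, the variable $\E(f(X^\pi)\mid X)$ depends only on the counts of $X$ in finitely many fixed dyadic cubes, and it vanishes if their sum exceeds $n$. So, for fixed $i$ and $l$, all $F_{i,\pi}$ are linear combinations of one finite set of $r_i$-local indicator functions, with uniformly bounded coefficients. Lemma~\ref{lem:var} gives
\[
\E|\widehat D_k(i,l)-D(i,l)|\le a_{i,l}\,v^{1/2}\,|W_k^{r_i}|^{-1/2}
\]
with constants $a_{i,l}$ which do not depend on the process. Choose $l_k\to\infty$ so slowly that $\sum_{i\le l_k}a_{i,l_k}|W_k^{r_i}|^{-1/2}\le l_k^{-2}$ for large $k$. Let $\psi_k$ be the indicator of the event
\[
\max_{i\le l_k}\widehat D_k(i,l_k)>l_k^{-1}+\omega(2^{-l_k})^{1/2}.
\]
By Markov's inequality, $\max_{i\le l_k}|\widehat D_k(i,l_k)-D(i,l_k)|\le l_k^{-1}$ with probability at least $1-v^{1/2}/l_k$.

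Suppose that $X_M$ has the law of $X^\Pi$ and that (\ref{modulus}) holds. Let $\Pi^l_x$ be the value of $\Pi$ at the lower corner of the dyadic cube of side $2^{-l}$ containing $x$. Then $\Pi^l$ takes values in $\mathcal Y_l$ and is independent of $X$. Coupling the marks optimally at each point and using (\ref{lip}), we get
\[
D(i,l)\le\E f_i(X^\Pi)-\E f_i(X^{\Pi^l})\le\lambda\sup_{|x|\le2^{-l}}\E\,\mathsf w(\Pi_x,\Pi_{\bo}).
\]
For large $l$ this is at most $\omega(2^{-l})^{1/2}$, uniformly in $i$. Hence $\E\psi_k\to0$.

If $X$ has product densities and the marking is not geostatistical, Theorem~\ref{th:bell} gives an $i$ such that $D(i,l)\ge\E f_i(X_M)-b_X(f_i)>0$ for all $l$. Hence $\E\psi_k\to1$. \halmos

\subsection{Proof of Theorem~\ref{th:unknown}(b)}

{\bf Step 1. A family of null processes.} Take three independent ingredients:
\begin{itemize}
\item a Poisson process of single points with intensity $1$;
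\item pairs $\{y,y+V\}$, where the $y$ form a Poisson process with intensity $1$ and the $V$ are iid uniform on $H=[0,1]^d$;
\item disjoint cubes $z+K_1$, $z\in\Phi$, with iid phases $\Theta_z$ uniform on $\R/\Z$. Here $\Phi$ consists of those points of a unit Poisson process which have no neighbour within maximum distance $2$, and has intensity $\lambda_\Phi>0$.
\end{itemize}
Each pair and each cube independently receives type $j\ge1$ with probability $2^{-j}$. Put $s(t)=1$ if $\cos2\pi t\ge0$ and $s(t)=-1$ otherwise.

Let $\nu=(\nu_1,\nu_2,\dots)$ be real frequencies, and let $U_j(x)=\nu_jx^{(1)}$ modulo $1$, where $x^{(1)}$ is the first coordinate. Keep all single points, and keep a pair of type $j$ if $s(U_j(y+V)-U_j(y))=1$. A point $x$ in a cube $z+K_1$ of type $j$ receives the mark $s(U_j(x)+\Theta_z)$. Points outside the cubes receive the mark $1$. Call the resulting law $P_\nu$.

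Retention of a pair depends only on its type and on $V$. The marks are values of a field built from the cubes, which is stationary because the phases absorb shifts. So $P_\nu$ is strictly geostatistically marked.

Let $P^*_{\nu,j}$ be the law obtained when, for the single index $j$, the values $U_j(x)$ at the single points and at both points of each pair are replaced by iid uniform variables. The replacement is made both in the retention rule and in the marks.

All these laws belong to $\mathcal K$. Indeed, the pattern at $x$ depends only on ingredients within distance $3$ of $x$. The points form the superposition of a Poisson process and a Poisson process of pairs with a bounded displacement density.

\medskip\noindent
{\bf Step 2. $P^*_{\nu,j}$ is not geostatistically marked.} Let $c(x)$ be the mean product of the two marks under $P_M^{\bo,x}$. Let $c_0(x)$ be the mean product for two points at $\bo$ and $x$ whose values of $U_j$ are independent and uniform. The function $c_0$ is continuous by Lemma~\ref{lem:nec}, applied to the kernel field which is uniform on $\{-1,1\}$ inside the cubes of type $j$.

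Two retained points have independent uniform values of $U_j$ unless they form a pair of type $j$. Even then, the joint law of their marks is affected only if both lie in the same cube of type $j$. For $x\in H$ this has probability
\[
2^{-j}\lambda_\Phi|K_1\cap(K_1+x)|\ge2^{-j}\lambda_\Phi .
\]
In that event the mean product is $1/2$ instead of $0$. Indeed, $\E s(\Theta)s(\Theta+t)=1-4|t|$ for $|t|\le1/2$, and the difference of the two values of $U_j$ is uniform on $[-1/4,1/4]$.

The second-order product density lies between $1$ and $10$, and on $H$ the pairs of type $j$ contribute $2^{-j-1}$ to it. Therefore $c-c_0\ge4^{-j}\lambda_\Phi/40$ a.e.\ on $H$, whereas $c=c_0$ a.e.\ outside $H\cup(-H)$. So $c$ has no continuous version, and Lemma~\ref{lem:nec} proves the claim.

\medskip\noindent
{\bf Step 3. A random frequency is invisible.} For every test $\psi$ in a bounded window $W$,
\begin{equation}\label{weyl}
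\frac1L\int_0^L\Bigl(\int\psi\,\dd P_\nu\Bigr)\dd\nu_j\longrightarrow\int\psi\,\dd P^*_{\nu,j}\qquad(L\to\infty).
\end{equation}
To see this, condition on all ingredients and types. Only finitely many points $x_1,\dots,x_n$ matter, namely those in $W$ and their partners. Their first coordinates are a.s.\ linearly independent over $\mathbb Q$. If $\nu_j$ is uniform on $[0,L]$, all non-trivial Fourier coefficients of the law of $(U_j(x_1),\dots,U_j(x_n))$ tend to $0$. So this law converges weakly to the uniform law on the torus. The marked pattern in $W$ is a function of this vector which takes finitely many values and is locally constant outside a null set. The portmanteau theorem and dominated convergence give (\ref{weyl}).

\medskip\noindent
{\bf Step 4. Diagonal argument.} Start with $\nu=0$, $j_1=1$ and $k_0=0$. At stage $n$, Step 2 and the hypothesis give $k_n>k_{n-1}$ such that $\int\psi_{k_n}\dd P^*_{\nu,j_n}>p-1/n$. By (\ref{weyl}) we can redefine $\nu_{j_n}$ so that $\int\psi_{k_n}\dd P_\nu>p-1/n$. Then choose $j_{n+1}>j_n$ so large that, with probability at least $1-1/n$, no pair or cube of type at least $j_{n+1}$ meets $W_{k_n}$.

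Later stages change only frequencies of such types. The final sequence $\nu$ therefore satisfies $\int\psi_{k_n}\dd P_\nu>p-2/n$ for every $n$. \halmos

\subsection{Proof of Theorem~\ref{th:free}}

Assume (ii). Every law $Q^{x_1,\dots,x_n}$ of the form (\ref{fidi}) lies in $\mathcal E_n$: given $\Pi$, draw the values $Z(\mathbf k)$, $\mathbf k\in\Z^n$, independently from $\Pi_{k_1x_1+\dots+k_nx_n}$.

Regard laws on $\M^n$ as Euclidean vectors. For a configuration of $n\ge1$ points in $W$, let $\bar\kappa$ be the point of $\mathcal E_n$ nearest to $\kappa=\kappa_W$, and put
\[
g(\mathbf u)=\kappa(\mathbf u)-\bar\kappa(\mathbf u)-\langle\kappa-\bar\kappa,\bar\kappa\rangle .
\]
Put $g=0$ for the empty configuration. Then $|g|\le2$, $\langle g,Q\rangle\le0$ for all $Q\in\mathcal E_n$, and $\langle g,\kappa\rangle=\|\kappa-\bar\kappa\|^2$. Conditioning on the points shows that the test $\alpha+\frac12\min\{\alpha,1-\alpha\}\,g$ satisfies (i).

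Now assume that (ii) fails, and let $\psi$ be a test in a bounded window $W$ with level $\alpha$ under every geostatistically marked process. Put $B=[-L,L)^d$ and fix a realization $\xi=\{x_1,\dots,x_n\}$ of $X|_B$ with $n\ge1$. Almost surely its first coordinates are linearly independent over $\mathbb Q$, and $\kappa_B$ is the law of $(Z(e_1),\dots,Z(e_n))$ for a stationary field $Z$ on $\Z^n$.

Let $N$ be a large integer. By Kronecker's theorem there are $\nu_1,\dots,\nu_n\in\R$ such that $\nu_jx_i^{(1)}$ is within $N^{-2}$ of $\delta_{ij}/N$ modulo $1$, for all $i,j$. With iid uniform phases $\Theta_j$ independent of $Z$, put
\[
k_j(x)=\bigl\lfloor N\,\{\nu_jx^{(1)}+\Theta_j\}\bigr\rfloor,\qquad M(x)=Z(\mathbf k(x)),
\]
where $\{\cdot\}$ is the fractional part. This is a jointly measurable stationary field on $\R^d$. We have $\mathbf k(x_i)=\mathbf k(\bo)+e_i$ for all $i$, unless some $N\Theta_j$ lies within $1/N$ of an integer or exceeds $N-1$. So the law of $(M(x_1),\dots,M(x_n))$ is within $3n/N$ of $\kappa_B$ in total variation.

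Extend $\xi$ periodically, shift it by a uniform vector of $B$, and mark it by an independent copy of $M$. The result is geostatistically marked. Using the level of $\psi$ and letting $N\to\infty$, we obtain
\[
\frac1{|B|}\int_{\{t:\,W+t\subseteq B\}}\E\bigl(\psi(T_tX_M)\mid X|_B=\xi\bigr)\,\dd t\le\alpha .
\]
This also holds for empty $\xi$, since Poisson processes of small intensity show that $\psi(\emptyset)\le\alpha$. Integrating over $\xi$ and letting $L\to\infty$ gives $\E\psi(X_M)\le\alpha$. So (i) fails. \halmos

\section{Examples}\label{sec:ex}

\subsection{The moving average model}

In the model of \cite[Section 6.1]{HLS}, the points of a planar Poisson process carry iid centred, non-degenerate Gaussian vectors. The mark of $X_n$ is the axial direction of the sum of the vectors in the disc $B(X_n,\rho)$, where $\rho>0$. Given $X$, every mark has the same fixed law. So no criterion which relates a single mark to the point pattern can tell this model from geostatistical marking.

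Consider two points at distance less than $\rho$. Given $X$, their marks are equal if the symmetric difference of their discs contains no point, and a.s.\ different otherwise. Both cases have positive probability, so (\ref{free}) fails and the marking is not geostatistical. The model has a finite range of dependence, and by Theorem~\ref{th:known} the test (\ref{test1}) is consistent against it.

\subsection{No finite order suffices}

Let $X$ be a Poisson process and $n\ge2$. Take the disjoint cubes $z+K_1$, $z\in\Phi$, from the proof of Theorem~\ref{th:unknown}(b), independently of $X$. Give the points iid uniform signs, except that in each cube with exactly $n+1$ points the signs are conditioned to have product $1$. The Palm mark distributions of orders up to $n$ are those of independent marking, and that of order $n+1$ is not.

If a kernel field existed, $Z(x)=\int u\,\Pi_x(\dd u)$ would satisfy $\E Z(\bo)Z(x)=0$ for a.e.\ $x$. By (\ref{msc}), $Z(\bo)=0$ a.s., and the marks would be independent. So Theorem~\ref{th:char} needs all orders, even for Poisson points and a fixed range of dependence.

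\subsection{Gaussian competition on a hard-core process}

The phenomenon of Theorem~\ref{th:hard} also occurs for isotropic Gaussian marks with weak negative correlations. Let $d\ge2$ and let $X$ be a Mat\'ern hard-core process of type II with distance $R$. The support of $\alpha^{(2)}_{X,red}$ is $\{x:\|x\|\ge R\}$. Write $B_L=B(\bo,L)$, put $k_L(x)=|B_L\cap(B_L+x)|/|B_L|$, and let $N_L$ be the largest number of points in $B_L$ with mutual distances at least $R$. Since
\[
\sum_nk_L(x-X_n)=\frac1{|B_L|}\int_{B_L+x}X(B_L+y)\,\dd y\le N_L ,
\]
the matrix with entries $\delta_{nn'}-k_L(X_n-X_{n'})/N_L$ is positive semi-definite. Given $X$, let the marks be centred Gaussian with this covariance matrix. The resulting MPP is motion-invariant, has a finite range of dependence and is free of interference.

Suppose that it is geostatistically marked. The covariance function $C$ of $Z(x)=\int u\,\Pi_x(\dd u)$ is then continuous by (\ref{msc}). It satisfies $C(\bo)\le1-1/N_L$ and $C(x)=-k_L(x)/N_L$ for $\|x\|\ge R$. So $G=C+k_L/N_L$ is continuous and positive definite, vanishes for $\|x\|\ge R$, and has $G(\bo)\le1$. By a theorem of Siegel \cite{Sie}, a continuous positive definite function vanishing for $\|x\|\ge R$ satisfies $\int G\le G(\bo)\,|B_{R/2}|$. Since $\int C\ge0$ and $\int k_L=|B_L|$, we obtain
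\[
N_L\,|B_{R/2}|\ge|B_L| .
\]
But $N_L|B_{R/2}|/|B_L|$ tends to the maximal density of sphere packings in $\R^d$, which is less than $1$ for $d\ge2$. Hence the marking is not geostatistical for large $L$. The test (\ref{test2}) is consistent against it.

\end{document}
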